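# Exactness of the Convex Relaxation for Key Node Selection in Positively Weighted Networks at Long Control Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—The key nodes of a network are the $M$ nodes from which it can be steered to the origin with the least average energy. Ding, Wen, Li, and Chen search for them by solving a convex relaxation and rounding its solution heuristically. We ask when there is nothing to round. For a directed graph, let $r$ count the nodes that can reach a cycle or are left unmatched by some maximum matching. We prove that, for almost all positive weights, every $M\ge r$, and all sufficiently long horizons, the relaxation has a unique solution, and this solution is Boolean. The key nodes are then the $M$ nodes that spend the most energy when all nodes are driven. On acyclic graphs with at least two dilations the threshold is sharp: for every feasible $M<r$, a gap persists on an open set of weights. On acyclic graphs with at most one dilation, fixing the sources makes the relaxation exact for every feasible $M$, again for almost all weights and long horizons. On a directed path with $N$ nodes and weights at least $a$, the key nodes are the first $M$ nodes once the horizon reaches $N^2/a$.**

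***Index Terms*—Complex networks, convex relaxation, key node selection, maximum matching, minimum-energy control.**

## I. INTRODUCTION

The inputs available for controlling a large network are usually few, and their placement determines how much energy control requires. Maximum matching gives the number of inputs needed for structural controllability [2]. It also explains this number through sources and dilations [3], and identifies the nodes that can serve as drivers [4]. These results do not say where further inputs should go.

Placement for minimum energy is harder. Even the smallest controlling set of nodes is NP-hard to find [5]. The trace of the Gramian is linear in the selection, so it is optimized by sorting [6], and its time-varying relaxation has Boolean solutions [7]. The average energy, however, is the trace of the inverse Gramian, which is not even supermodular [8]. A common guideline is to place further inputs so as to shorten the longest control chain [9], [10].

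Ding *et al.* [1] minimize the average energy by relaxing the Boolean selection variables, as was done for sensors in [11]. They round the result using in-degrees, discard most sinks, and finish with exchanges of nodes. For a unit budget, the relaxed solution is the average energy controllability score of [12], whose connection with experimental design is discussed in [13]. The work closest to ours is that of Umezu and Sato [14], who determine the infinite-horizon limit of this score. In the present sign convention, their limit problem requires an unstable eigenvalue and retains only the unstable modes. For positive weights it therefore excludes acyclic networks and gives no ordering of the nodes that cannot reach a cycle.

This paper asks when the relaxation of [1] returns the key nodes themselves. We know of no earlier exactness theorem for this cost. Our contributions are as follows.

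1) For positive weights and long horizons, we find the decay rate and leading coefficient of the marginal value of every node that cannot reach a cycle. The scaling of the Gramian is essentially that of [14]. We also need a cross term that vanishes in that limit, and a different normalization for each node.

2) We prove that, for almost all positive weights and long horizons, the relaxation is exact for every budget $M\ge r$. The key node sets are then nested and are found by one sort. The result is informative when $r$ is small. For an acyclic graph without dilations it covers every feasible budget, whereas for a strongly connected graph $r=N$.

3) For acyclic graphs, with the sources fixed as in [1], we determine exactly which graphs and budgets give long-horizon exactness for almost all weights.

4) For directed paths we give an explicit horizon beyond which the key nodes gather at the head of the path, contrary to the chain-shortening guideline.

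Section II collects the notation, and Section III states the problem. Section IV proves exactness and its converse. Section V turns to finding the key nodes. Examples follow in Section VI and conclusions in Section VII.

## II. PRELIMINARIES

### A. Matchings and Dilations

Let $\mathcal G$ be a directed graph on the nodes $1,\dots,N$. The entry $A_{ji}$ is the weight of the edge $i\to j$, and is zero if that edge is absent. Let $S$ be the set of sources, that is, nodes with no incoming edge. Let $C$ be the set of nodes that lie on a directed cycle or can reach one. A self-loop counts as a cycle.

A matching is a set of edges with distinct tails and distinct heads. A node is unmatched if it is not one of the heads. It is a *possible driver* if some maximum matching leaves it unmatched [4]. Let $r$ be the number of nodes that belong to $C$ or are possible drivers.

For acyclic $\mathcal G$, let $N_D$ be the number of nodes left unmatched by a maximum matching, and call $\nu=N_D-|S|$ the number of *dilations* [3]. If $\nu=0$, then $r=N_D$.

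For given weights, define

$$R=C\cup\{i:\ z_i\ne0\text{ for some }z\in\ker A^\top\}.$$

Let $\mathcal O$ be the set of positive weights for which the powers of $A$, and the matrices obtained by deleting one row of $A$, all have the largest rank that $\mathcal G$ allows. This set is open, has full measure, and is invariant under positive diagonal similarities.

The generic rank of a matrix is the size of a maximum matching of its pattern. Also, $i$ lies in the support of $\ker A^\top$ exactly when deleting row $i$ preserves the rank. Hence $|R|=r$ on $\mathcal O$. For acyclic graphs, $\dim\ker A^\top=N_D$ on $\mathcal O$.

### B. Depth of a Node

For $k\ge0$, put

$$V_k=\ker A^\top\cap\operatorname{range}(A^\top)^k .$$

These subspaces decrease with $k$, and $\dim V_k=\operatorname{rank}A^k-\operatorname{rank}A^{k+1}$. Their dimensions therefore sum to $\dim\ker(A^\top)^N$.

If $i\notin C$, then $A^Ne_i=0$, so $e_i\notin\operatorname{range}A^N$. The *depth* of such a node is

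$$d_i=\max\{d\ge0:\ e_i\in\operatorname{range}A^d\}.$$

It is zero exactly when $i\in R$. On a directed path it is the distance from the source.

### C. Legendre Polynomials

Let $P_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized by $P_k(0)=1$. Then $\int_0^1P_k^2=1/(2k+1)$. We use the following form of the classical $L^2$ Markov inequality [15].

*Lemma 1:* If $p$ is a polynomial of degree less than $L$, then

$$\int_0^T\dot p^2\,dt\le\frac{L^4-L^2}{T^2}\int_0^Tp^2\,dt .$$

*Proof:* By scaling, take $T=1$. In the orthonormal Legendre basis, differentiation has entries $\pm2\sqrt{(2i+1)(2j+1)}$ for $i<j$ with $j-i$ odd, and zero entries elsewhere. Its squared Frobenius norm is $4\sigma_0\sigma_1$, where $\sigma_0$ and $\sigma_1$ are the sums of $2i+1$ over the even and the odd $i<L$. Since $\sigma_0+\sigma_1=L^2$ and $|\sigma_0-\sigma_1|=L$, this equals $L^4-L^2$. ∎

## III. PROBLEM FORMULATION

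Consider $\dot x=Ax+Bu$ on $[0,T]$, where $BB^\top=D=\operatorname{diag}(b)$.

*Assumption 1:* $A$ is the weighted adjacency matrix of $\mathcal G$, and every edge weight is positive.

If $x(0)$ has zero mean and identity covariance, the least expected energy that gives $x(T)=0$ is [1]

$$\mathcal E(b)=\operatorname{tr}H_b^{-1},\qquad H_b=\int_0^Te^{-At}De^{-A^\top t}\,dt. \tag{1}$$

We set $\mathcal E(b)=\infty$ when $H_b$ is singular. For an integer $1\le M\le N$, the key node problem and its relaxation are

$$\mathcal E^{\rm B}=\min\{\mathcal E(b):\ b\in\{0,1\}^N,\ \mathbf 1^\top b=M\}, \tag{2}$$

$$\mathcal E^{\rm C}=\min\{\mathcal E(b):\ b\in[0,1]^N,\ \mathbf 1^\top b=M\}. \tag{3}$$

Every Boolean vector of finite cost equals one on $S$. We therefore also consider the *source-fixed relaxation*, which adds this constraint to (3), and denote its value by $\mathcal E^{\rm S}$. When $\mathcal E^{\rm B}$ is finite, $\mathcal E^{\rm C}\le\mathcal E^{\rm S}\le\mathcal E^{\rm B}$.

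A relaxation is *exact* if it has a unique minimizer and this minimizer is Boolean. The minimizer is then the indicator $\mathbf 1_K$ of the unique key node set $K$.

The *gain* of node $i$ is

$$g_i(b)=-\frac{\partial\mathcal E}{\partial b_i}=\int_0^T\big|e_i^\top e^{-A^\top t}H_b^{-1}\big|^2dt. \tag{4}$$

In particular, $g_i(\mathbf 1)$ is the expected energy spent at node $i$ when all nodes are driven. Since $\mathcal E$ is convex,

$$\mathcal E(b)\ge\mathcal E(b')+\sum_ig_i(b')(b_i'-b_i) \tag{5}$$

whenever $\mathcal E(b')<\infty$. Thus (3) is exact, with solution $\mathbf 1_K$, if

$$\min_{i\in K}g_i(\mathbf 1_K)>\max_{j\notin K}g_j(\mathbf 1_K). \tag{6}$$

For the source-fixed relaxation, it suffices to take the minimum over $K\setminus S$.

*Remark 1:* Some condition on the horizon is necessary. If $b_j=0$, then $(H_b)_{jj}=O(T^3)$ as $T\to0$. For $M<N$, every Boolean vector therefore costs at least a constant times $T^{-3}$, while the uniform vector costs $O(T^{-1})$. Multiplying all weights by a constant has the same effect on the minimizers as multiplying $T$ by it, so long horizons can also be read as strong coupling.

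## IV. EXACTNESS OF THE CONVEX RELAXATION

In this section we first compute the gains at long horizons. They define a ranking that the minimizers must follow when $M\ge|R|$. We then examine smaller budgets on acyclic networks.

### A. Gains at Long Horizons

Suppose that $D$ is positive definite on $V_0$. Let the columns of $Z_k$ be a basis of $V_k$, and define

$$G_k=Z_k(Z_k^\top DZ_k)^{-1}Z_k^\top,\qquad \Omega(s)=\sum_{k\ge0}(2k+1)P_k(s)G_k, \tag{7}$$

with $G_k=0$ if $V_k=\{0\}$.

Let the columns of $Z_+$ be a basis of the spectral subspace $E_+$ of $A^\top$ for the eigenvalues with positive real part. Put

$$\Phi_+(t)=e^{-A^\top t}Z_+,\qquad \Gamma_+=\int_0^\infty\Phi_+^\top\Phi_+\,dt,$$

$$\Theta=I-\Big(\int_0^\infty\Phi_+\,dt\Big)\Gamma_+^{-1}Z_+^\top. \tag{8}$$

The matrix $\Theta$ corrects the initial state for the impulse spent on the unstable modes. For acyclic networks, $\Theta=I$.

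*Lemma 2:* Let $\mathcal B\subset[0,1]^N$ be compact. Suppose that every $b\in\mathcal B$ equals one on $C$ and makes $D$ positive definite on $V_0$. Then, uniformly on $\mathcal B$ as $T\to\infty$, the matrix $H_b$ is eventually invertible and the following hold.

1) For $i\in C$, the gain $g_i(b)$ stays bounded away from zero.

2) If $i\notin C$ and $A^dy=e_i$, then

$$T^{2d+1}g_i(b)\to\int_0^1\big|y^\top\Omega^{(d)}(s)\Theta\big|^2ds. \tag{9}$$

This limit is positive when $d=d_i$.

3) If $\mathcal G$ is acyclic, then

$$T\mathcal E(b)\to F(b):=\sum_{k\ge0}(2k+1)\operatorname{tr}G_k. \tag{10}$$

*Proof:* See Appendix A.

### B. Ranking of the Nodes and Exactness

Suppose that $b=1$ on $R$. Then $G_k$ is the orthogonal projector onto $V_k$, whatever the other entries of $b$ may be. For $i\notin R$, let $c_i>0$ be the resulting limit (9) with $d=d_i$.

We rank the nodes as follows. The nodes of $R$ form the top class. For $i,j\notin R$, node $i$ *outranks* node $j$ if $d_i<d_j$, or if $d_i=d_j$ and $c_i>c_j$. They are *tied* if $(d_i,c_i)=(d_j,c_j)$. A vector $b$ *follows the ranking* if $b_i=1$ whenever $i$ outranks some $j$ with $b_j>0$.

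*Lemma 3:* For almost all positive weights on $\mathcal G$, no two nodes outside $R$ are tied.

*Proof:* See Appendix B.

We can now state the main result.

*Theorem 1:* Under Assumption 1, there is $T_0=T_0(A)$ such that the following hold for all $T\ge T_0$ and $M\ge|R|$.

1) Every minimizer of (2) or (3) follows the ranking.

2) If $M=N$, or if the $M$th node in the ranking outranks the next one, then (3) is exact. The key nodes are the $M$ highest-ranked nodes.

In particular, for almost all positive weights and all $T\ge T_0$, the relaxation is exact for every $M\ge r$, and the key node sets for these budgets are nested.

*Proof:* Apply Lemma 2 to $\mathcal B=\{b\in[0,1]^N:\ b=1\text{ on }R\}$. The gains of the nodes in $R$ are at least a positive constant times $T^{-1}$. For $i\notin R$ we have $d_i\ge1$ and

$$g_i(b)=(c_i+o(1))T^{-2d_i-1}$$

uniformly on $\mathcal B$. Hence there is $T_0$ such that, for $T\ge T_0$ and all $b\in\mathcal B$,

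$$i\text{ outranks }j\ \Longrightarrow\ g_i(b)>g_j(b). \tag{11}$$

Let $J$ be the class of the $M$th node. Let $J^+$ and $J^-$ contain the nodes ranked above and below this class. Take any feasible $b$, and construct $b'$ by setting $b'=1$ on $J^+$ and $b'=0$ on $J^-$. On $J$, adjust the entries of $b$ within $[0,1]$, either only upward or only downward, until $\mathbf 1^\top b'=M$. If $b$ is Boolean, $b'$ can be chosen Boolean.

Because $M\ge|R|$, we have $b'\in\mathcal B$. Moreover, every node at which $b'>b$ outranks every node at which $b'<b$. Since the entries of $b'-b$ sum to zero, (5) and (11) give $\mathcal E(b)>\mathcal E(b')$ unless $b=b'$.

Every minimizer therefore equals one on $J^+$ and zero on $J^-$, which proves 1). Under the hypothesis of 2), $|J^+|+|J|=M$, so only one feasible vector has this form. The final assertion follows from Lemma 3 and the equality $|R|=r$ on $\mathcal O$. ∎

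### C. Smaller Budgets on Acyclic Networks

Let $\mathcal G$ be acyclic. By the Popov–Belevitch–Hautus test, $\mathcal E(b)$ is finite exactly when $D$ is positive definite on $V_0$. Otherwise we also set $F(b)=\infty$. For weights in $\mathcal O$, the feasible budgets are thus $M\ge N_D$.

Let $Z$ be a basis matrix of $V_0$ with rows $u_i^\top$, and write $Z_k=ZY_k$ with $Y_0=I$. Then

$$F(b)=\sum_k(2k+1)\operatorname{tr}\big[Q\,\widehat G_k(X)\big], \tag{12}$$

where

$$\widehat G_k(X)=Y_k(Y_k^\top XY_k)^{-1}Y_k^\top,\qquad X=\sum_ib_iu_iu_i^\top,\qquad Q=\sum_iu_iu_i^\top .$$

Each term is convex and nonincreasing in $X\succ0$. The term $k=0$ is strictly convex and strictly decreasing. In particular, $F$ does not depend on $b_i$ for $i\notin R$. Where it is finite, it decreases strictly in $b_i$ for $i\in R$.

*Lemma 4:* Let $\mathcal G$ be acyclic, with $\nu\ge2$ and $N_D\le M<r$. There are weights in $\mathcal O$ and a vector $b$, feasible for the source-fixed relaxation, such that

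$$F(b)<\min_{|K|=M}F(\mathbf 1_K)<\infty. \tag{13}$$

*Proof:* See Appendix C.

*Theorem 2:* Let $\mathcal G$ be acyclic and $N_D\le M\le N$.

1) If $M\ge r$ or $\nu\le1$, then for almost all positive weights the source-fixed relaxation is exact at all sufficiently long horizons.

2) If $M<r$ and $\nu\ge2$, then on a nonempty open set of positive weights

$$\liminf_{T\to\infty}\mathcal E^{\rm B}/\mathcal E^{\rm S}>1.$$

Consequently, when $\nu\ne1$, relaxation (3) is exact at long horizons for almost all positive weights if and only if $M\ge r$.

*Proof:* For 1), Theorem 1 covers $M\ge r$, which includes the case $\nu=0$. Suppose that $\nu=1$ and $M<r$, and take weights in $\mathcal O$. Then $V_0$ is spanned by the vectors $e_i$, $i\in S$, and a unit vector $z$ that vanishes on $S$.

A diagonal similarity at a node $i$ rescales $z_i$ relative to the other entries. The Fubini argument of Appendix B therefore shows that the nonzero values $|z_i|$ are distinct for almost all weights. Let $K$ consist of $S$ and the $M-|S|\ge1$ nodes with the largest $|z_i|$.

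The columns of $\Omega$ lie in $V_0$, so $e_i^\top\Omega=z_iz^\top\Omega$ for $i\notin S$. Applying (9) with $d=0$ gives

$$Tg_i(\mathbf 1_K)\to z_i^2\int_0^1|z^\top\Omega(s)|^2ds,\qquad i\notin S.$$

The integral is positive because $G_0z\ne0$ and the $P_k$ are linearly independent. Hence the source-fixed form of (6) holds for large $T$.

For 2), take the weights and the vector $b$ from Lemma 4. The spaces $V_k=(A^\top)^k\ker(A^\top)^{k+1}$ vary continuously on $\mathcal O$, since the relevant ranks are constant there. For each fixed selection, $F$ is therefore continuous in the weights as a function with values in $(0,\infty]$. Thus (13) persists on an open set. On this set, (10) gives

$$T\mathcal E^{\rm B}\to\min_KF(\mathbf 1_K),\qquad \limsup_{T\to\infty} T\mathcal E^{\rm S}\le F(b).$$

This proves 2). The last assertion follows from Theorem 1 and $\mathcal E^{\rm C}\le\mathcal E^{\rm S}$. ∎

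Below the threshold, (12) still limits the loss. We use the following result of Nikolov, Singh, and Tantipongpipat [16, Ths. 1.3 and 1.4]. Let $v_i\in\mathbb R^n$, and let $b\in[0,1]^N$ have sum $M$. Then some $M$-set $K$ satisfies

$$\operatorname{tr}\Big(\sum_{i\in K}v_iv_i^\top\Big)^{-1}\le\alpha\operatorname{tr}\Big(\sum_ib_iv_iv_i^\top\Big)^{-1}. \tag{14}$$

Here $\alpha=n$ if $M=n$. For $0<\epsilon\le1/2$, one can take $\alpha=1+\epsilon$ if $M\ge c\,(n/\epsilon+\epsilon^{-2}\log(1/\epsilon))$, where $c$ is an absolute constant.

*Corollary 1:* Let $\mathcal G$ be acyclic and $n=\dim\ker A^\top$. For $M$ and $\alpha$ as in (14), we have $\limsup_{T\to\infty}\mathcal E^{\rm B}/\mathcal E^{\rm C}\le\alpha$, regardless of $N$.

*Proof:* See Appendix D.

## V. DETERMINATION OF KEY NODES

### A. Selection by Input Energy

Implication (11) holds in particular at $b=\mathbf 1$. The ranking can therefore be read from the fully driven network, without computing depths or solving (3).

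**Algorithm 1** Selection by Input Energy

**Input:** $A$, $T$, $M$

1. Compute $g_i(\mathbf 1)$ from (4) for every node.
2. Let $K$ contain the $M$ nodes with the largest values.
3. If $\mathcal E(\mathbf 1_K)<\infty$ and (6) holds, mark $K$ as certified.
4. **Return** $K$.

The algorithm inverts two Gramians. At any horizon, a certified set is the unique key node set. Under the hypotheses of Theorem 1, part 2), implication (11) shows that the output is certified.

### B. Local Optimization

The last stage of the method in [1] exchanges one selected node for one unselected node while the cost decreases. On acyclic networks above the threshold, it has no spurious stopping points of finite cost, apart from possible ties.

*Proposition 1:* Let $\mathcal G$ be acyclic, $M\ge|R|$, and $T$ sufficiently large. Every $M$-set of finite cost that admits no improving exchange follows the ranking. Under the hypothesis of Theorem 1, part 2), it is the key node set.

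*Proof:* If such a set $K$ omits a node of $R$, it contains a node outside $R$. Exchanging the two decreases $F$ strictly. Since there are finitely many sets, (10) shows that the exchange decreases $\mathcal E$ for large $T$. Thus $R\subseteq K$.

If $i\notin K$ outranks $j\in K$, let $b'$ be the indicator of the set obtained by exchanging them. Then $b'=1$ on $R$. Now (5) and (11) give $\mathcal E(\mathbf 1_K)>\mathcal E(b')$, a contradiction. ∎

### C. An Explicit Horizon

Theorem 1 gives no explicit value of $T_0$. Along an unbranched edge, a direct comparison supplies one.

*Theorem 3:* Let $\mathcal G$ be acyclic, with at most $L$ nodes on any directed path, and let $\mathcal E^{\rm B}<\infty$. Suppose that the only edge leaving $i$ goes to $j$ and has weight $a$. If $T\ge L^2/a$, then every minimizer of (2) or (3) with $b_j>0$ has $b_i=1$.

In particular, consider the path $1\to2\to\cdots\to N$ with weights at least $a$. For $T\ge N^2/a$ and every $M$, relaxation (3) is exact, and the key nodes are $1,\dots,M$.

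*Proof:* Each coordinate of $p(t)=e^{-A^\top t}v$ is a polynomial of degree less than $L$, and $\dot p_i=-ap_j$. By Lemma 1,

$$v^\top H_{e_j}v=\int_0^Tp_j^2\,dt\le(1-L^{-2})\int_0^Tp_i^2\,dt=(1-L^{-2})\,v^\top H_{e_i}v .$$

Moving weight from $j$ to $i$ therefore adds a nonzero positive semidefinite matrix to $H_b$, and strictly decreases a finite cost. This proves the first assertion. On the path, $b_{i+1}>0$ then forces $b_i=1$, and only one feasible vector has this property. ∎

## VI. ILLUSTRATIVE EXAMPLES

*Example 1 (Onset of Exactness):* Take the single edge $1\to2$ with unit weight and $M=1$. At $b=(1,0)$, direct inversion gives

$$g_1=\frac4T+\frac{12}{T^3},\qquad g_2=\frac{36}{T^3}+\frac{144}{T^5}.$$

The leading terms agree with (9), since $\Omega(s)=(4-6s)e_1e_1^\top$. The Boolean vector solves (3) precisely when $T^2\ge3+3\sqrt5$, which is about $T\ge3.12$. Theorem 3 guarantees this for $T\ge4$.

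*Example 2 (A Sink as a Key Node):* Take the edges $1\to2$, $1\to5$, and $3\to4\to5\to6$, with arbitrary positive weights. Then

$$R=\{1,3\},\qquad d_2=d_4=1,\qquad d_5=2,\qquad d_6=3.$$

For $M=4$ and long horizons, (3) is exact with key nodes $\{1,2,3,4\}$, although $\{1,2,3,5\}$ has shorter control chains. Node 2 is a sink that shares no parent with another sink. The degree-based rounding in [1] therefore discards it, even though the relaxed solution is already optimal. By Proposition 1, the exchange stage recovers it if run to termination.

*Example 3 (Two Dilations):* Let one source feed three sinks through unit weights. Then $N_D=3$, $r=4$, and $\nu=2$. For $M=3$, each controlling set has $F=8$, while $b=(1,\tfrac23,\tfrac23,\tfrac23)$ has $F=7$. Hence $\liminf\mathcal E^{\rm B}/\mathcal E^{\rm S}\ge8/7$.

*Example 4 (One Dilation):* Let node 1 feed nodes 2 and 3 through unequal weights. Let $z$ be a unit vector of $V_0$ with $z_1=0$, and label the sinks so that $z_2^2>z_3^2$. At $K=\{1,2\}$, the limits of $Tg_1$, $Tg_2$, and $Tg_3$ are $4$, $1/z_2^2$, and $z_3^2/z_2^4$. They are strictly decreasing, so (3) is exact at long horizons although $M=2<r=3$. The condition $\nu\ne1$ in the last assertion of Theorem 2 is therefore needed.

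## VII. CONCLUSION

For almost all positive weights and sufficiently long horizons, the convex relaxation solves the key node problem as soon as the budget covers the possible drivers and the nodes that can reach a cycle. The remaining inputs are assigned by depth, and then by the explicit coefficient (9). On acyclic graphs with at least two dilations, no smaller feasible budget gives exactness for almost all weights. We have not proved a converse for graphs with cycles, nor an explicit horizon for general graphs.

## APPENDIX A
## PROOF OF LEMMA 2

We construct a basis of the solutions of $\dot p=-A^\top p$ whose Gram matrix has a nonsingular limit. Empty blocks are omitted. All estimates are uniform on $\mathcal B$.

*Step 1: Polynomial solutions.* For each $k$ and each column $z$ of $Z_k$, choose $v$ with $(A^\top)^kv=z$. Then

$$k!\,(-T)^{-k}e^{-A^\top Ts}v=s^kz+O(T^{-1})$$

on $[0,1]$, together with all derivatives in $s$. Collect these functions as the columns of $\Psi_T(s)$, and their limits as the columns of $\Psi(s)$. There are $\dim\ker(A^\top)^N$ columns, and those of $\Psi$ are linearly independent functions with values in $V_0$. Thus

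$$\Gamma=\int_0^1\Psi^\top D\Psi\,ds\succ0 .$$

Since the $V_k$ decrease, the columns of $\Psi$ span

$$\bigoplus_ks^kV_k=\bigoplus_kP_k(s)V_k .$$

The second sum is orthogonal for the inner product $\int_0^1p^\top Dq$. Computing the reproducing kernel of this space in both bases gives

$$\Psi(s)\Gamma^{-1}\Psi(0)^\top=\Omega(s). \tag{15}$$

Set $\Phi_0(t)=T^{-1/2}\Psi_T(t/T)$.

*Step 2: The other solutions.* Let $E_-$ be the spectral subspace of $A^\top$ for the nonzero eigenvalues with nonpositive real part. Let the columns of $\Phi_-(t)$ be an $L^2(0,T)$-orthonormal basis of the solutions starting in $E_-$.

Both $E_+$ and $E_-$ lie in $\operatorname{range}(A^\top)^N$. Since $A^Ne_i=0$ for $i\notin C$, their vectors are supported on $C$. Hence $D\Phi_\pm=\Phi_\pm$.

No nonzero solution starting in $E_-$ is square integrable on $[0,\infty)$. By monotonicity and compactness, $\int_0^T|e^{-A^\top t}v|^2dt\to\infty$ uniformly over unit vectors $v\in E_-$. Therefore $\Phi_-(t)\to0$ uniformly on bounded intervals.

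Also, $\Phi_-$ is bounded on $[0,T]$ uniformly for $T\ge1$. Indeed, on a unit interval the supremum of a solution is at most a constant times its $L^2$ norm.

*Step 3: The Gram matrix.* Let $\Phi=[\Phi_0,\Phi_+,\Phi_-]$ and

$$\Gamma_T=\int_0^T\Phi^\top D\Phi\,dt=\Phi(0)^\top H_b\Phi(0).$$

Its diagonal blocks tend to $\Gamma$, $\Gamma_+$, and $I$. The off-diagonal blocks satisfy

$$\sqrt T\,\Gamma_{0+}\to\Psi(0)^\top\!\int_0^\infty\!\Phi_+\,dt,\qquad \Gamma_{+-}\to0,\qquad \Gamma_{0-}=O(T^{-1/2}). \tag{16}$$

The first limit follows from dominated convergence. The second follows from the local convergence of $\Phi_-$ to zero and the Cauchy–Schwarz inequality on the tail of $\Phi_+$.

For the third estimate, write

$$\Phi_-=-\frac{d}{dt}\big[(A^\top|_{E_-})^{-1}\Phi_-\big]$$

and integrate by parts. The boundary terms are $O(T^{-1/2})$. The remaining integral is $O(T^{-1})$, because $\|\dot\Phi_0\|_{L^2}=O(T^{-1})$.

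It follows that $\Gamma_T$, $\Phi(0)$, and $H_b$ are invertible for large $T$. Put $\Xi=\Gamma_T^{-1}\Phi(0)^\top$, so that

$$e^{-A^\top t}H_b^{-1}=\Phi(t)\Xi. \tag{17}$$

Since $\Phi(0)\to[0,Z_+,0]$, the row blocks of $\Xi$ satisfy $\Xi_0\to0$, $\Xi_+\to\Gamma_+^{-1}Z_+^\top$, and $\Xi_-\to0$. The first block row of $\Gamma_T\Xi=\Phi(0)^\top$ reads

$$\Gamma_{00}\Xi_0+\Gamma_{0+}\Xi_++\Gamma_{0-}\Xi_-=T^{-1/2}\Psi_T(0)^\top .$$

Multiplying by $\sqrt T$ and using (16) gives

$$\sqrt T\,\Xi_0\to\Gamma^{-1}\Psi(0)^\top\Theta. \tag{18}$$

*Step 4: Nodes in $C$.* If $i\in C$, walks of every length start at $i$. With $a$ the smallest edge weight, positivity gives $\mathbf 1^\top A^me_i\ge a^m$. Hence $\mathbf 1^\top e^{At}e_i\ge e^{at}$. A vector orthogonal to $E_+$ grows at most polynomially under $e^{At}$, so $e_i^\top Z_+\ne0$.

By (17), $H_b^{-1}\to Z_+\Gamma_+^{-1}Z_+^\top$. Restricting (4) to $[0,1]$ therefore yields

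$$\liminf_{T\to\infty} g_i(b)\ge\int_0^1|e_i^\top\Phi_+(t)\Gamma_+^{-1}Z_+^\top|^2dt>0 .$$

This proves 1).

*Step 5: Nodes outside $C$.* If $i\notin C$, then $e_i^\top\Phi_\pm=0$. From $\Psi_T'=-TA^\top\Psi_T$ and $A^dy=e_i$ we obtain

$$e_i^\top\Psi_T=(-T)^{-d}y^\top\Psi_T^{(d)}.$$

Thus (4) and (17) give

$$g_i(b)=T^{-2d}\int_0^1|y^\top\Psi_T^{(d)}(s)\Xi_0|^2ds .$$

Together with (15) and (18), this proves (9).

Suppose that the limit vanishes. The polynomials $P_k^{(d)}$, $k\ge d$, are linearly independent, so $\Theta^\top G_dy=0$. By (8), $\ker\Theta^\top\subseteq E_+$. Since $G_dy\in V_0$ and $V_0\cap E_+=\{0\}$, it follows that $G_dy=0$. Hence

$$y\in V_d^\perp=\operatorname{range}A+\ker A^d.$$

This implies $e_i=A^dy\in\operatorname{range}A^{d+1}$, which is impossible for $d=d_i$. Thus 2) holds.

Finally, an acyclic network has only the block $\Phi_0$. In that case (15), (17), and (18) give $TH_b^{-1}\to\Omega(0)$. Taking traces proves 3). ∎

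## APPENDIX B
## PROOF OF LEMMA 3

Fix distinct nodes $i$ and $j$, and consider weights for which both lie outside $R$. Replace $A$ by $\Lambda A\Lambda^{-1}$, where $\Lambda=I+(\lambda-1)e_ie_i^\top$ and $\lambda>0$. This multiplies the weights entering $i$ by $\lambda$ and divides those leaving $i$ by $\lambda$. It preserves $R$ and all depths.

Vectors in $V_0$ and $E_+$ vanish at $i$. Hence the spaces $V_k$ and $E_+$, and the action of $A^\top$ on $E_+$, are unchanged. The same is true of $\Omega$ and $\Theta$.

A solution $y$ of $A^dy=e_m$ is replaced by $\Lambda y/\Lambda_{mm}$, and $\Lambda\Omega=\Omega$. By (9), $c_i$ is replaced by $c_i/\lambda^2$, while $c_j$ is unchanged.

In logarithmic weight coordinates, this transformation moves along a fixed direction. The direction is nonzero because $i$ is not a source and has no self-loop. The set on which $i,j\notin R$ are tied meets each line in this direction at most once. It is a Borel set, since depths are determined by ranks and $c_m=\lim T^{2d_m+1}g_m(\mathbf 1)$. By Fubini's theorem it has measure zero. There are finitely many pairs $i,j$, so the lemma follows. ∎

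## APPENDIX C
## PROOF OF LEMMA 4

Fix weights in $\mathcal O$. For $w\in(0,\infty)^N$, apply the similarity with $\Lambda=\operatorname{diag}(w)^{-1/2}$. It replaces $V_k$ by $\operatorname{diag}(w)^{1/2}V_k$. The new limit cost $F_w$ is thus given by (12), with the same $Y_k$ and

$$X=\sum_ib_iw_iu_iu_i^\top,\qquad Q=\sum_iw_iu_iu_i^\top .$$

Suppose, for a contradiction, that for every $w$ a Boolean vector minimizes $F_w$ over the source-fixed feasible set.

Call an $M$-subset of $R$ *admissible* if its vectors $u_i$ span $\mathbb R^{N_D}$. Such sets exist because $N_D\le M<r$. By strict monotonicity, every Boolean minimizer is the indicator of an admissible set.

Partition $R$ into classes of parallel vectors $u_i$. The *type* of a set is the list of the numbers of nodes it takes from these classes.

A vector $u_i$ lies outside the span of all the others exactly when $e_i\in V_0$, that is, when $i$ is a source. The nonsource vectors therefore span a space of dimension $\nu\ge2$ and form at least two classes. Any one of them can be removed from $R$ without reducing the span.

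*Step 1: All admissible sets have the same type.* For admissible $K$, let $\mathcal W_K$ be the set of $w$ for which $\mathbf 1_K$ is a minimizer. These sets are closed in the open orthant and cover it. If $w\in\mathcal W_K\cap\mathcal W_{K'}$, strict convexity in $X$ gives

$$\sum_{i\in K\setminus K'}w_iu_iu_i^\top=\sum_{i\in K'\setminus K}w_iu_iu_i^\top. \tag{19}$$

When $K$ and $K'$ have different types, their symmetric difference meets at least two classes. Equation (19) then confines $w$ to a linear subspace of codimension at least two.

Removing these finitely many subspaces leaves a connected dense subset of the orthant. On it, the unions of the $\mathcal W_K$ of each type are disjoint closed sets forming a finite cover. Only one type can therefore occur there.

On the other hand, each admissible $K$ is the unique Boolean minimizer on an open set. To see this, take $w=1$ on $K$ and $w=\epsilon$ elsewhere. As $\epsilon\to0$, both $Q$ and the matrix $X$ of $K$ tend to $\sum_{i\in K}u_iu_i^\top\succ0$. For any other admissible $K'$, the matrix $X$ tends to $\sum_{i\in K\cap K'}u_iu_i^\top$, which gives a strictly larger, possibly infinite, limiting cost. These finitely many strict inequalities hold for small $\epsilon$ and persist nearby. Thus the type of every admissible set occurs, and all these types coincide.

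*Step 2: The budget is $N_D$, and the classes are independent.* Let $K$ be admissible. If $M>N_D$, some $i\in K$ can be removed without reducing the span. Replacing it by any $j\in R\setminus K$ gives an admissible set. By Step 1, all such $j$ are parallel to $i$.

Choose a nonsource node $i'\in R$ in another class. Then $i'\in K$, and $K\setminus\{i'\}$ has the same span as $R\setminus\{i'\}$, which is the whole space. Replacing $i'$ by $j$ gives an admissible set of a different type, a contradiction.

Hence $M=N_D$, and $K$ is a basis. A node $j\in R\setminus K$ can replace any basis node that has a nonzero coefficient in the expansion of $u_j$. By Step 1, $u_j$ is parallel to a basis vector. There are therefore exactly $N_D$ classes, with linearly independent directions. Each nonsource class contains at least two nodes.

*Step 3: The remaining case is impossible.* Change the basis $Z$ and absorb the lengths of the $u_i$ into $w$, so that $u_iu_i^\top=e_ae_a^\top$ for $i$ in class $a$. Let classes 1 and 2 be nonsource classes.

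Give weight $w_i=1$ to one node in every class and to a second node in class 1. Give weight $\epsilon<1$ to all other nodes. A Boolean minimizer takes a node of weight one from each class. Hence

$$X=I,\qquad Q=\operatorname{diag}(q),\qquad q=\mathbf 1+e_1+O(\epsilon).$$

Let $\Pi_k=\widehat G_k(I)$, an orthogonal projector, and define

$$\Sigma_{ac}=\sum_k(2k+1)(\Pi_k)_{ac}^2 .$$

Since $\Pi_0=I$, the Schur product theorem gives $\Sigma\succeq I$. Differentiating (12) shows that, for $i$ in class $a$,

$$-\partial F_w/\partial b_i=w_i(\Sigma q)_a .$$

Moving weight from the selected node of class 2 to the unselected weight-one node of class 1 cannot decrease $F_w$. Thus $(\Sigma q)_1\le(\Sigma q)_2$. Letting $\epsilon\to0$ gives

$$(e_1-e_2)^\top\Sigma(\mathbf 1+e_1)\le0 .$$

Interchanging the roles of the two classes gives

$$(e_2-e_1)^\top\Sigma(\mathbf 1+e_2)\le0 .$$

Adding these inequalities yields $(e_1-e_2)^\top\Sigma(e_1-e_2)\le0$, which contradicts $\Sigma\succeq I$. ∎

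## APPENDIX D
## PROOF OF COROLLARY 1

Let $b^\circ$ minimize $F$ over the feasible set of (3). For any feasible $b$ and $\eta>0$, the vector

$$\tilde b=\frac{b+\eta\mathbf 1}{1+\eta N/M}$$

is feasible and lies in a fixed compact set of positive vectors. Monotonicity and homogeneity give $\mathcal E(b)\ge\mathcal E(\tilde b)/(1+\eta N/M)$. Using the uniform limit (10) and then letting $\eta\to0$, we obtain

$$\liminf_{T\to\infty} T\mathcal E^{\rm C}\ge F(b^\circ).$$

Choose $Z$ orthonormal, so that $Q=I$. Let $X^\circ$ be the matrix $X$ of $b^\circ$, and put $J_k=\widehat G_k(X^\circ)X^\circ$. Then $J_kY_k=Y_k$. For every $X\succ0$ we have $\widehat G_k(X)\preceq X^{-1}$, and hence

$$\widehat G_k(X)=J_k\widehat G_k(X)J_k^\top\preceq J_kX^{-1}J_k^\top,$$

with equality at $X^\circ$. It follows that

$$F(b)\le\operatorname{tr}(WX^{-1}),\qquad W=\sum_k(2k+1)J_k^\top J_k\succeq I,$$

with equality at $b^\circ$. Applying (14) to $v_i=W^{-1/2}u_i$ gives a set $K$ with $F(\mathbf 1_K)\le\alpha F(b^\circ)$. Finally, $T\mathcal E(\mathbf 1_K)\to F(\mathbf 1_K)$ by (10). ∎
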